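# The Multiple Depot TSP with Arbitrarily Many Depot Groups Is NP-Hard to Approximate Within 2 − ε, Even in the Plane

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the multiple depot Traveling Salesman Problem in which the depots are divided into groups and each group may supply a limited number of salesmen. Doubling a constrained forest gives an approximation ratio of 2. We prove that this ratio is the best possible unless P = NP, when the number of groups is part of the input. This holds even if every group has two depots and the costs are Euclidean distances in the plane, or distances in a graph of treewidth two. The threshold is also 2 for the problem without groups, if the triangle inequality is required only for shortcuts that skip a destination.

**Keywords:** Traveling salesman, multiple depots, constrained forest, hardness of approximation.

## I. Introduction

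Many multiple depot routing problems have a 2-approximation algorithm that doubles the edges of a forest. Rathinam and Sengupta [12] set out to improve on this ratio when only some of the salesmen may be chosen. This paper shows that choosing the salesmen can make any constant improvement impossible.

We address the following Multiple Depot TSP with Depot Groups (MDTSP-G). There are $n$ destinations and $k$ depots, with one salesman at each depot. The depots are partitioned into groups $D_1,\dots,D_g$ with quotas $p_1,\dots,p_g$. The task is to

- select at most $p_j$ salesmen from each group $D_j$,
- give each selected salesman one closed tour from his depot, so that every destination lies on exactly one tour, and
- minimize the total cost of the tours.

A group with two depots and quota one models a vehicle that can be stationed at either of two bases. Constraints of this kind are standard in facility location [8].

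In the language of [12], an algorithm has to *partition* the destinations among the salesmen and then *sequence* each part. In the plane, sequencing has an approximation scheme [1]. We show that MDTSP-G is nevertheless NP-hard to approximate within $2-\varepsilon$ there. Thus partitioning alone accounts for the whole factor of 2. In particular, unless P = NP, no Lagrangian, linear programming or other polynomial-time lower bound is always within $2-\varepsilon$ of the optimum.

### A. Review of earlier work

Assume first that the costs form a metric. Without quotas, a 2-approximation was given by Rathinam, Sengupta and Darbha [13]. Xu and Rodrigues [15] reached $3/2$ for fixed $k$. Deppert, Kaul and Mnich [4] reached $3/2+\varepsilon$ in randomized time that is exponential only in $k\log k$. For arbitrary $k$, Zhao, Liu and Xiao [17] recently obtained $1+1/\sqrt2$, and Dahlmeier et al. [3] obtained $3/2$ for graphic metrics.

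The case of one group is the generalized problem of Malik, Rathinam and Darbha [9]. Their ratio of 2 was refined to $2-1/(2p)$ in [16]. These problems inherit the hardness of the metric TSP, for example the factor $123/122$ of [7]. We know of no earlier matching lower bound for a forest-doubling algorithm in this family.

For open paths and one group, [12] states a ratio of $3/2$. We do not use that result. Its Proposition II.3, which splits the Lagrangian bound over the trees of a minimizing forest, does not hold for every such forest. Take $n=k=p\ge2$, with cost 1 between depots and destinations and cost 2 elsewhere. Zero penalties are optimal and give the bound $k$. A star at one depot is a minimizing forest, but its part has the bound $2k-1$.

Our theorem concerns closed tours. It does not determine the approximability of metric instances with one group or with no quotas, nor that of the open path problem.

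### B. Our approach

We build a graph whose *sites* are colored. Each site holds a destination and a depot, and the groups force one site of almost every color to give up its salesman. Such a site can be served from a neighboring site at cost 2. A long tour that never repeats a color pays only about 1 per color. We need two further properties:

1. *Long paths repeat colors* unless a given matching instance is solvable (Proposition IV.1). We amplify the gap by substituting a graph into its own edges. This idea is known: see Halperin and Krauthgamer [6] for group Steiner trees, and Couëtoux, Nakache and Vaxès [2] for labeled paths.
2. *Short cycles repeat colors too* (Proposition IV.2). This is the main obstacle, since in an undirected graph two alternative paths form a cycle that collects the colors of both. We overlay $q$ colorings, each of which places the hard instance at a different range of scales. Any short cycle can then profit from only one of them.

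Finally, we draw the graph in the plane so that no distance shrinks by much and the one tour that we need hardly grows (Lemmas V.1 and V.2).

## II. Problem formulation

Let $D$ be the set of depots and $U$ the set of destinations. A symmetric cost $C_{ij}\ge0$ is given for every pair that includes a destination. A tour is a sequence $(d,v_1,\dots,v_m,d)$ with $d\in D$, $m\ge1$ and distinct $v_i\in U$. Throughout, we assume

$$C_{ij}\le C_{iv}+C_{vj}\qquad\text{for all } i\in D\cup U \text{ and } j,v\in U. \tag{1}$$

Metric costs satisfy (1), but (1) says nothing about shortcuts that skip a depot. The optimal cost is denoted by $C^{opt}$.

The upper bound follows the method of [9], [13].

**Proposition II.1:** Under (1), MDTSP-G has a 2-approximation algorithm.

*Proof:* Identify all the depots, keeping parallel edges. Call a spanning tree of the resulting graph a *constrained forest* if it has at most one edge at each original depot and at most $p_j$ edges at each $D_j$. These limits define a laminar matroid. A cheapest constrained forest can therefore be found by weighted matroid intersection [5].

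Deleting the last edge of each optimal tour leaves a constrained forest, so the cheapest one costs at most $C^{opt}$. In the original graph, each of its nontrivial trees has exactly one depot, and that depot is a leaf. Double the tree and shortcut an Eulerian walk. Only destinations are skipped, so (1) applies. ∎

An instance of three-dimensional matching consists of disjoint sets $X,Y,Z$, each of size $a$, and a set of triples in $X\times Y\times Z$. A matching is a set of disjoint triples. The only hardness result that we use is the following.

**Proposition II.2 (Petrank [10]):** There is a constant $\sigma\in(0,1)$ for which it is NP-hard to distinguish instances with a matching of size $a$ (*yes-instances*) from those in which every matching has size at most $\sigma a$ (*no-instances*).

We may assume that every element lies in a triple, since otherwise the instance is plainly not a yes-instance. By repeating triples, we list exactly $b$ triples for each $x\in X$, numbered $0,\dots,b-1$, where $b\le a^2$.

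## III. Inapproximability of MDTSP-G

Fix a positive integer $q$. Let $t$ be the least positive integer with $\sigma^t\le1/q$, and put

$$\theta=1+\tfrac1q,\qquad T=qt,\qquad M=2q^2(Tb+2),\qquad \ell=2aM,\qquad K=2Mq\,\ell^T.$$

We transform the matching instance in six steps.

1. **The chain $G$.** For each $x\in X$ and $\mu\in\{1,\dots,M\}$, form a *bead* of $b$ parallel paths with two edges each. If the $r$th triple of $x$ is $(x,y,z)$, label the edges of the $r$th path $(y,\mu)$ and $(z,\mu)$. Join the beads in series from left to right, keeping the $M$ beads of each $x$ consecutive.

   An edge $e$ of $G$ has a *position* $i(e)\in\{0,\dots,\ell-1\}$ counted from the left, a *row* $r(e)\in\{0,\dots,b-1\}$ and a *label* $\chi(e)$. There are exactly $\ell$ labels.

2. **Its powers.** Let $G^0$ be a single edge. Obtain $G^j$ by replacing every edge of $G$ with a copy of $G^{j-1}$, oriented from left to right. An edge of $G^j$ is then a tuple $(e_1,\dots,e_j)$ of edges of $G$.

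   A *route* is a simple path from the left end to the right end. A route of $G^j$ consists of a route of $G$ together with a route in each of the $\ell$ copies along it. It has $\ell^j$ edges.

   For $B\subseteq\{1,\dots,j\}$, define
   $$\chi_B(e_1,\dots,e_j)=(z_1,\dots,z_j),\qquad z_m=\begin{cases}\chi(e_m)&\text{if } m\in B,\\ i(e_m)&\text{if } m\notin B.\end{cases}$$
   This function takes exactly $\ell^j$ values.

3. **The graph $H$.** Take a path with $M$ edges, at positions $0,\dots,M-1$. Replace each edge by two parallel edges, in rows 0 and 1. Replace each of these $2M$ edges $e_0$ by a copy of $G^T$. Call the result $H_0$; its edges are tuples $(e_0,e_1,\dots,e_T)$.

   Obtain $H$ by subdividing every edge of $H_0$ into $q+1$ edges of unit length. The $q$ new vertices on an edge are its *sites*, numbered $s=1,\dots,q$ from the left. The graph $H$ is series-parallel.

4. **The colors.** Let $B_s=\{(s-1)t+1,\dots,st\}$. Site $s$ of the edge $(e_0,\dots,e_T)$ receives the color
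   $$\bigl(s,\ e_0,\ \chi_{B_s}(e_1,\dots,e_T)\bigr).$$
   We call $s$ the *layer* of this color. There are exactly $K$ colors.

5. **The depots and destinations.** Fix one color $\kappa_0$. For every other color $\kappa$, create a *remote point* $w_\kappa$. Put a destination at every site and at every remote point.

   Each site $v$ has its own group of two depots, with quota one. If $v$ has color $\kappa\ne\kappa_0$, one depot is at $v$ and the other is at $w_\kappa$. If $v$ has color $\kappa_0$, both are at $v$.

6. **The costs.** In the *graph instance*, attach each remote point to the left end of $H$ by an edge of length $2K$, and use shortest path distances. This graph has treewidth two.

   In the *plane instance*, put the remote points at $(-2Km,0)$ for $m=1,\dots,K-1$. With $u_j=(q+1)\ell^{T-j}$, put site $s$ of the edge $(e_0,\dots,e_T)$ at
   $$\Bigl(\,s+\sum_{j=0}^T i(e_j)\,u_j,\ \ 4q\sum_{j=0}^T r(e_j)\,u_j\Bigr), \tag{2}$$
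   and use Euclidean distances.

There are $2Mq(\ell b)^T$ sites, so the construction takes polynomial time for fixed $q$. Our main result is the following.

**Theorem III.1:** For every $\varepsilon>0$, it is NP-hard to approximate the optimal cost of MDTSP-G within a factor $2-\varepsilon$ when the numbers of depots and groups are part of the input. This holds in each of the following cases:

- (a) Every group has two depots and quota one, and the costs are Euclidean distances in the plane.
- (b) Every group has two depots and quota one, and the costs are distances in a weighted graph of treewidth two.
- (c) There are no quotas, the costs satisfy (1), and the costs between destinations are Euclidean distances in the plane.

Hence, unless P = NP, the ratio of Proposition II.1 is optimal in all three cases.

The number of depots has to be unbounded. For fixed $k$, one can guess the selected salesmen and the first and last destination of each. What remains is a metric multiple path problem with a fixed number of paths, which reduces to the TSP with an arbitrarily small loss [11], [14].

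## IV. Proof of Theorem III.1

We show that, in both the graph instance and the plane instance,

$$C^{opt}\le\theta^2K\ \text{ for a yes-instance},\qquad C^{opt}\ge 2K/\theta^2\ \text{ for a no-instance}. \tag{3}$$

### A. Lower bound for a no-instance

Throughout this subsection, the matching instance is a no-instance.

**Proposition IV.1 (Bound for routes):** For every $j\ge0$ and $B\subseteq\{1,\dots,j\}$, the function $\chi_B$ takes at most $\frac12(1+\sigma^{|B|})\,\ell^j$ values on any route of $G^j$.

*Proof:* First consider a route of $G$. For each $\mu$ it selects $a$ triples, one for each $x\in X$. Suppose that these contain $2a-m$ distinct elements of $Y\cup Z$. Scan the triples in order and discard any that contains an element seen before. At most $m$ are discarded, and the rest form a matching. Thus $a-m\le\sigma a$, that is, $2a-m\le(1+\sigma)a$. Summing over $\mu$ gives

$$\text{a route of } G \text{ has at most } \tfrac12(1+\sigma)\,\ell \text{ distinct labels.} \tag{4}$$

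We now use induction on $j$. The case $j=0$ is immediate. A route of $G^j$ consists of a route $R$ of $G$ and $\ell$ routes of $G^{j-1}$. If $1\notin B$, add the inductive bounds for these $\ell$ routes.

Suppose that $1\in B$, and put $\tau=\sigma^{|B|-1}$. Let $z$ be a label that occurs $\nu_z\ge1$ times on $R$. The number of values of $\chi_B$ on the route that have first entry $z$ is at most

$$\Bigl(\tau+(1-\tau)\frac{\nu_z}{2}\Bigr)\ell^{j-1}.$$

For $\nu_z=1$, this is the inductive bound. For $\nu_z\ge2$, the expression is at least $\ell^{j-1}$, which is the number of all values with first entry $z$. Sum over the labels on $R$, using (4) and $\sum_z\nu_z=\ell$. The total is at most

$$\Bigl(\tau\,\frac{1+\sigma}{2}+\frac{1-\tau}{2}\Bigr)\ell^j=\frac{1+\sigma^{|B|}}{2}\,\ell^j. \qquad ∎$$

**Proposition IV.2 (Bound for cycles):** The number of colors on a simple cycle of $H$ is at most half its length.

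*Proof:* The cycle is the subdivision of a simple cycle $Q$ of $H_0$, and its length is $(q+1)|Q|$. Let $j$ be the first index at which the edges $(e_0,\dots,e_T)$ of $Q$ do not all agree.

Each choice of $(e_0,\dots,e_j)$ determines a copy of $G^{T-j}$, which meets the rest of $H_0$ only at its two ends. The cycle $Q$ is not contained in one such copy. Hence, in each copy, it uses either no edge or a route. The values of $e_j$ on $Q$ therefore form a simple cycle, in the doubled path if $j=0$ and in $G$ otherwise.

- *Case $j=0$.* The cycle $Q$ consists of two routes of $G^T$, so $|Q|=2\ell^T$. By Proposition IV.1 and $\sigma^t\le1/q$, each layer contributes at most $\theta|Q|/2$ colors. The total is at most $q\theta|Q|/2=(q+1)|Q|/2$.

- *Case $j\ge1$.* A simple cycle of $G$ consists of two paths of one bead. It has four edges but only two positions. Thus $|Q|=4\ell^{T-j}$.

  Consider a layer $s$ with $j\notin B_s$. On $Q$, the edge $e_0$ and the first $j-1$ entries of $\chi_{B_s}$ are constant. Entry $j$ is a position, so it takes two values. Each later entry takes at most $\ell$ values. This layer therefore contributes at most $2\ell^{T-j}=|Q|/2$ colors.

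  Exactly one layer has $j\in B_s$, and it contributes at most $|Q|$ colors. The total is at most $(q-1)|Q|/2+|Q|=(q+1)|Q|/2$. ∎

**Proposition IV.3 (Bound for closed walks):** Let $W$ be a closed walk of length $|W|$ in $H$, starting at $v_0$. The sites other than $v_0$ that it visits have at most $|W|/2$ colors.

*Proof:* Let $O$ be the set of edges that $W$ traverses an odd number of times. Every vertex has even degree in $O$, so $O$ is an edge-disjoint union of simple cycles. By Proposition IV.2, the sites incident to $O$ have at most $|O|/2$ colors.

To every other visited site $v\ne v_0$, assign the edge along which $W$ first reaches $v$. Different sites receive different edges. None of these edges lies in $O$, so each is traversed at least twice. There are therefore at most $(|W|-|O|)/2$ such sites. Adding the two bounds proves the claim. ∎

**Proposition IV.4:** In both instances, $C^{opt}\ge2K/\theta^2$.

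*Proof:* Consider a feasible solution. We may assume that all its edges cost less than $2K$, since otherwise there is nothing to prove. A remote point is at distance at least $2K$ from every other location. Thus each tour either stays at one remote point or uses only sites.

For $\kappa\ne\kappa_0$, the destination at $w_\kappa$ is then served by a depot at $w_\kappa$. This depot belongs to the group of some site $v_\kappa$ of color $\kappa$. The only depot at $v_\kappa$ is in the same group, so it is not selected. Hence the destination at $v_\kappa$ lies on a tour that starts at a different site.

The $K-1$ sites $v_\kappa$ have distinct colors. Replace each edge of each tour on sites by a shortest path in $H$. By Proposition IV.3, the resulting walks have total length at least $2(K-1)$.

In the graph instance, this length is the cost of the solution. In the plane instance, it is at most $\theta$ times the cost, by Lemma V.1 in the appendix. Finally, $K\ge q+1$ gives $K-1\ge K/\theta$. ∎

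### B. Upper bound for a yes-instance

**Proposition IV.5:** For a yes-instance, $C^{opt}\le\theta^2K$ in both instances.

*Proof:* Fix a matching of size $a$. Let $R$ be the route of $G$ that follows the matched triple of $x$ in every bead of $x$. Every label and every position occurs exactly once on $R$. The tuples with all entries in $R$ therefore form a route of $G^T$ on which every $\chi_{B_s}$ takes each of its values exactly once.

Follow this route from left to right through the $M$ copies with $r(e_0)=0$, and back through the $M$ copies with $r(e_0)=1$. The resulting closed walk $W^*$ contains exactly one site of each color. Its length is $2M(q+1)\ell^T=\theta K$.

Select the salesmen as follows:

- Each site outside $W^*$ is served by a depot at that site, at no cost.
- Each site on $W^*$ of color $\kappa\neq\kappa_0$ uses the depot of its group at $w_\kappa$. This depot serves $w_\kappa$ at no cost.
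- A depot at the site of color $\kappa_0$ on $W^*$ serves all the sites on $W^*$, in order.

One salesman is selected from each group, and every destination is served. The cost is at most $\theta K$ in the graph instance. It is at most $\theta^2K$ in the plane instance, by Lemma V.2. ∎

### C. Completing the proof

Propositions IV.4 and IV.5 establish (3). The ratio between the two bounds is $2/\theta^4\ge2-8/q$. Choose $q>8/\varepsilon$. A $(2-\varepsilon)$-approximation of the optimal cost then distinguishes yes-instances from no-instances. With Proposition II.2, this proves (a) and (b).

For (c), start from the plane instance. Replace each group $\{d',d''\}$ by a single depot $d$, with

$$C_{dv}=\min\{C_{d'v},\,C_{d''v}\}\qquad(v\in U),$$

and remove the quotas. Taking a minimum preserves (1). Every solution of the plane instance gives a solution of the new instance of no greater cost, so the first bound in (3) remains true.

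Conversely, consider a solution of the new instance in which every edge costs less than $2K$. Each tour visits either only sites or a single remote point. In the first case, both of its depot edges are measured from the site of its group. In the second case, both are measured from that remote point. Each tour is thus a tour of the same cost from one member of the original group. Since $d$ has at most one tour, the quotas are respected. The second bound in (3) therefore remains true, and Theorem III.1 is proved. ∎

*Remark:* Coinciding locations are not essential. Moving each depot by at most $1/k$, along a new pendant edge in the graph instance, changes the cost of any solution by at most 2. Since $K\ge q$, this is negligible for large $q$. The theorem thus also holds with strictly positive costs, as assumed in [12].

## V. Appendix

Write $\operatorname{dist}_H$ for the distance in $H$ and $\|v-w\|$ for the distance between the points (2).

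**Lemma V.1:** For all sites $v$ and $w$, $\operatorname{dist}_H(v,w)\le\theta\,\|v-w\|$.

*Proof:* Let $\Delta_1$ and $\Delta_2$ be the horizontal and vertical distances between the two points. The edges of $H_0$ that have the same sequence of rows as the edge of $v$ form a path from the left end to the right end. Let $P_v$ be its subdivision, and define $P_w$ likewise. The horizontal coordinate of a site is its distance from the left end along such a path.

If $v$ and $w$ have the same rows, then $P_v=P_w$ and $\operatorname{dist}_H(v,w)\le\Delta_1$.

Otherwise, let $j$ be the first index at which their rows differ. Since $\ell\ge2b$,

$$\Delta_2\ \ge\ 4q\Bigl(u_j-(b-1)\sum_{m>j}u_m\Bigr)\ \ge\ 4q\,u_j\Bigl(1-\frac{b-1}{\ell-1}\Bigr)\ \ge\ 2q\,u_j .$$

If $j=0$, the paths $P_v$ and $P_w$ meet after every $u_0$ edges. If $j\ge1$, they pass through the same copies of $G^{T-j+1}$. They then meet at all bead ends of these copies, that is, after every $2u_j$ edges.

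In either case, $v$ is within distance $u_j$ along $P_v$ of a vertex of $P_w$. Walk to that vertex and continue along $P_w$ to $w$. This gives

$$\operatorname{dist}_H(v,w)\le\Delta_1+2u_j\le\Delta_1+\Delta_2/q\le\theta\,\|v-w\|. \qquad ∎$$

**Lemma V.2:** The closed polygon through the sites of $W^*$, in order, has Euclidean length at most $\theta^2K$.

*Proof:* The polygon moves once to the right and once to the left, so its horizontal travel is at most $2Mu_0$. We bound the vertical travel by treating the terms of the second coordinate in (2) separately.

The row $r(e_0)$ changes twice, which contributes $8qu_0$.

For $j\ge1$, the walk $W^*$ splits into $2M\ell^{j-1}$ stretches on which $(e_0,\dots,e_{j-1})$ is constant. The route $R$ keeps the same row through the $M$ consecutive beads of each $x$. Each stretch therefore splits into $a$ pieces on which $r(e_j)$ is constant. Thus $r(e_j)$ changes at most $2Ma\,\ell^{j-1}=\ell^j$ times, each time by less than $b$. This contributes at most $4qb\,u_j\ell^j=4qb\,u_0$.

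The vertical travel is consequently at most $4q(Tb+2)u_0=2Mu_0/q$. The length of the polygon is at most $\theta\cdot2Mu_0=\theta^2K$. ∎
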